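\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\icx}{\leq_{\mathrm{icx}}}
\newcommand{\one}{\mathbf{1}}

\title{Convex Comparison Inequalities for Incomplete U-statistics\\ without Edge Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Attach independent observations $X_1,\ldots,X_n$ to the nodes of a hypergraph $H=(V,E)$ with $N$ edges and maximum degree $d_{\max}$, and let
\[
U=\sum_{e\in E}h_e(X_i: i\in e).
\]
An edge coloring of $H$ bounds every convex function of $U$ in terms of independent sums. Its cost is the chromatic index, which may exceed $d_{\max}$ by a factor comparable to the order of the kernels. We ask whether this cost is necessary.

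For real kernels it is not. If the kernels are nonnegative, then $U/N$ is dominated in increasing convex order by twice the mean of $\lfloor N/d_{\max}\rfloor$ independent kernel values. This holds for every hypergraph and every order, under integrability alone, and the constant $2$ is optimal. For centered kernels we prove domination in convex order with constant $2.84$, and the optimal constant in the far tail is again $2$. Coloring is, however, exactly the right tool for two related problems: the fractional chromatic index decides when the comparison holds on a graph with constant $1$, and it is the optimal decoupling constant for vector-valued kernels.
\end{abstract}

\section{Introduction} \label{sec:Intro}

Much of the finite-sample theory of U-statistics rests on a single comparison. For an i.i.d.\ sample $X_1,\ldots,X_n$ and a symmetric kernel $h$ of order $m$, write $X_e=(X_i)_{i\in e}$ and $U^*=\sum_{|e|=m}h(X_e)$. The averaging argument of \citet{hoeffding1963} gives
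\beq \label{hoeffding}
\E\,\phi\biggl(U^*\Big/\binom{n}{m}\biggr)\leq \E\,\phi\bigl(\overline W_{\lfloor n/m\rfloor}\bigr)\qquad\mbox{for every convex $\phi$},
\eeq
where $\overline W_k$ is the mean of $k$ independent copies of $h(X_1,\ldots,X_m)$. Exponential $\phi$ lead to Chernoff bounds. Other choices lead to moment inequalities and to deviation bounds for heavy-tailed kernels.

Incomplete U-statistics \citep{blom1976} keep only some of the summands. We work with the general form studied by \citet{ke2026}. The $X_i$ are independent with arbitrary laws, and $H=(V,E)$ is a hypergraph on $V=\{1,\ldots,n\}$ with $N$ nonempty edges and maximum degree $d_{\max}$. Each edge has its own integrable kernel, and
\beq \label{U}
U=\sum_{e\in E}h_e(X_e).
\eeq
\citet{ke2026} splits $U$ along a proper edge coloring and obtains exponential bounds with effective sample size $N/\chi'(H)$, where $\chi'(H)$ is the chromatic index; see also \citet{janson2004}. Since the key step is Jensen's inequality, this method applies to every convex function. But for edges of size $m$, the chromatic index can be as large as $m(d_{\max}-1)+1$.

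For exponential functions, this loss is known to be avoidable. Call weights $x_e\geq 0$ a {\it fractional matching} if $\sum_{e\ni i}x_e\leq 1$ for every node $i$. For such weights and all nonnegative functions $g_e$, the inequality of \citet{finner1992} states that
\beq \label{finner}
\E\prod_{e\in E}g_e(X_e)^{x_e}\leq\prod_{e\in E}\bigl(\E g_e(X_e)\bigr)^{x_e};
\eeq
see also Lemma 4 of \citet{wang2017}. Chernoff bounds therefore hold with effective sample size $N/d_{\max}$, as shown by \citet{wang2017} and, with an entropy argument, by \citet{gavinsky2015}. However, \eqref{finner} concerns products, and it does not write $U$ as an average of independent sums. \citet{ai2026} recently stressed the same gap between exponential and convex comparison, for complete U-statistics from a finite population.

This leaves a natural question: {\it is edge coloring needed for a comparison like \eqref{hoeffding}, or does the effective sample size $N/d_{\max}$ serve for all convex functions?} We show that it does serve, up to a dilation that depends on neither the hypergraph nor the order. For nonnegative kernels,
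\beq \label{intro-main}
\E\,\phi(U/N)\leq \E\,\phi\bigl(2\,\overline W_{\lfloor N/d_{\max}\rfloor}\bigr)\qquad\mbox{for every nondecreasing convex $\phi$},
\eeq
where $W$ is now the kernel value at a uniformly random edge. The factor $2$ cannot be lowered. Section~\ref{sec:Main} proves this result and its counterpart for centered kernels. Section~\ref{sec:Ext} identifies two settings where coloring cannot be avoided.

The passage from exponential moments to convex order has been studied for specific reference laws. \citet{vanhandel2025}, \citet{davis2026} and \citet{zhang2026} treat the Gaussian law, and \citet{khribch2026} treat the Laplace law. Our reference law is an arbitrary independent sum, which may be discrete or heavy-tailed. For such sums, truncated exponential moments are known to describe tails and quantiles approximately \citep{hahn1997,kleinberg2000,klass2007}, and we borrow the use of truncation from that literature. To reach the sharp constant, we tilt the independent sum and bound the rate at which its mass crosses a threshold, in the spirit of the Margulis--Russo formula \citep{russo1981}.

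\section{New Comparison Inequalities} \label{sec:Main}

We write $X\cx Y$ if $\E\phi(X)\leq\E\phi(Y)$ for all convex $\phi:\mathbb{R}\to\mathbb{R}$, and $X\icx Y$ if this holds for all nondecreasing convex $\phi$. For $\alpha\in(0,1)$, a {\it test of level $\alpha$} is a random variable $\psi\in[0,1]$ with $\E\psi=\alpha$. The expected shortfall
\[
\ES_\alpha(X)=\alpha^{-1}\max\bigl\{\E[X\psi]:\psi\mbox{ is a test of level }\alpha\bigr\}
\]
is the average of the upper $v$-quantiles of $X$ over $v\in(0,\alpha)$. Let $T$ be an upper $\alpha$-quantile, so that $\PP(X>T)\leq\alpha\leq\PP(X\geq T)$. By the Neyman--Pearson lemma,
\beq \label{NP}
\alpha\,\ES_\alpha(X)=\alpha T+\E(X-T)_+,
\eeq
and a test of level $\alpha$ is optimal if and only if $\one\{X>T\}\leq\psi\leq\one\{X\geq T\}$ almost surely.

We use the following standard facts \citep[Sections 3.A and 4.A]{shaked2007}. The relation $X\icx Y$ is equivalent to $\E(X-t)_+\leq\E(Y-t)_+$ for all $t$, and also to $\ES_\alpha(X)\leq\ES_\alpha(Y)$ for all $\alpha$. When $\E X=\E Y$, it is equivalent to $X\cx Y$.

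Choose an edge $e$ uniformly at random, independently of the data. Let $W$ be the value of its kernel, and let $W^\circ$ be the value of its centered kernel $h_e-\E h_e$. The means of $k$ independent copies are denoted by $\overline W_k$ and $\overline W{}^\circ_k$.

\begin{thm}[Main result] \label{thm:main}
Let $H$ be any hypergraph, and let $\ell=\lfloor N/d_{\max}\rfloor$.
\begin{itemize}
\item[(a)] If the kernels are nonnegative, then $U/N\icx 2\,\overline W_\ell$.
\item[(b)] For all real kernels, $(U-\E U)/N\cx 2.84\,\overline W{}^\circ_\ell$.
\item[(c)] For all real kernels and all $\alpha,\epsilon\in(0,1)$,
\[
\ES_\alpha\Bigl(\frac{U-\E U}{N}\Bigr)\leq c_{\alpha,\epsilon}\,\ES_\alpha\bigl(\overline W{}^\circ_\ell\bigr),\qquad\mbox{where}\quad c_{\alpha,\epsilon}=\frac{2+\alpha^{\epsilon}}{(1-\epsilon)(1-\alpha)}.
\]
\end{itemize}
\end{thm}

With $\epsilon=\{\log(1/\alpha)\}^{-1/2}$, the constant in (c) tends to $2$ as $\alpha\to0$.

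We deduce the theorem from a general principle. Let $\zeta_1,\ldots,\zeta_k$ be independent real random variables with laws $\mu_1,\ldots,\mu_k$. Let $\hat\mu_1,\ldots,\hat\mu_k$ be random probability measures, possibly dependent, with $\E\hat\mu_j=\mu_j$. For a tuple $f=(f_1,\ldots,f_k)$ with $f_j\in L^1(\mu_j)$, set
\[
Z_f=\sum_{j=1}^k\int f_j\,d\hat\mu_j,\qquad S_f=\sum_{j=1}^k f_j(\zeta_j).
\]

\begin{thm}[From exponential to convex comparison] \label{thm:general}
Suppose that
\beq \label{dom}
\E e^{Z_f}\leq\E e^{S_f}\qquad\mbox{for every bounded measurable tuple $f$}.
\eeq
Then the following hold for integrable tuples $f$.
\begin{itemize}
\item[(a)] If every $f_j$ is nonnegative, then $Z_f\icx 2S_f$.
\item[(b)] If every $f_j(\zeta_j)$ is centered, then $Z_f\cx 2.84\,S_f$.
\item[(c)] If every $f_j(\zeta_j)$ is centered, then $\ES_\alpha(Z_f)\leq c_{\alpha,\epsilon}\,\ES_\alpha(S_f)$.
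\end{itemize}
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Y_e=h_e(X_e)$ in (a), and let $Y_e=h_e(X_e)-\E h_e(X_e)$ in (b) and (c). Take $k=\ell$, and let every $\hat\mu_j$ be the empirical measure $N^{-1}\sum_e\delta_{Y_e}$. Its mean $\mu$ is the law of $W$ or of $W^\circ$, respectively. Given a bounded tuple $f$, put $\bar f=\ell^{-1}\sum_jf_j$, so that $Z_f=(\ell/N)\sum_e\bar f(Y_e)$. The weights $x_e=\ell/N$ form a fractional matching. By \eqref{finner}, the AM--GM inequality and H\"older's inequality, in that order,
\[
\E e^{Z_f}\leq\prod_{e\in E}\bigl(\E e^{\bar f(Y_e)}\bigr)^{\ell/N}\leq\Bigl(\int e^{\bar f}d\mu\Bigr)^{\ell}\leq\prod_{j=1}^\ell\int e^{f_j}d\mu=\E e^{S_f}.
\]
Now apply Theorem~\ref{thm:general} with $f_j(y)=y/\ell$.
\end{proof}

The three parts of Theorem~\ref{thm:general} share some preparation. Approximate each $f_j$ in $L^1(\mu_j)$ by simple functions, keeping them nonnegative or centered as required. Since $\E\hat\mu_j=\mu_j$, both $Z_f$ and $S_f$ converge in $L^1$, and the conclusions pass to the limit. For simple $f_j$, we may replace $\mu_j$ and $\hat\mu_j$ by their images under $f_j$, which preserves \eqref{dom}. Hence {\it we assume that each $\mu_j$ has finite support}.

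When $f$ is fixed, we write $Z=Z_f$, $S=S_f$, $\xi_j=f_j(\zeta_j)$ and $M(\theta)=\E e^{\theta S}$. Let $\PP_\theta$ have density $e^{\theta S}/M(\theta)$. The $\xi_j$ remain independent under $\PP_\theta$, and $\frac{d}{d\theta}\E_\theta F(S)=\Cov_\theta(S,F(S))$ for every function $F$. For a test $\psi$ of level $\alpha$, define
\[
\Gamma_+=\frac{\E[Z\psi]}{\alpha},\qquad\Gamma_-=\frac{\E[Z(1-\psi)]}{1-\alpha}.
\]
Then \eqref{dom} and Jensen's inequality give
\beq \label{two-point}
M(\theta)\geq\E e^{\theta Z}\geq\alpha e^{\theta\Gamma_+}+(1-\alpha)e^{\theta\Gamma_-}\qquad\mbox{for all }\theta\in\mathbb{R}.
\eeq
Letting $\theta\to\pm\infty$ shows that $\Gamma_+\leq\max S$ and $\Gamma_-\geq\min S$.

\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
We must show that $\E(Z-2t)_+\leq2\,\E(S-t)_+$ for every $t$. For $t\leq0$ this follows from $Z,S\geq0$ and $\E Z=\E S$. For $t>0$ we rescale so that $t=1$. With $\tilde f_j=f_j\wedge1$ and $r=\sum_j\E(\xi_j-1)_+$,
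\[
\E(Z_f-2)_+\leq\E(Z_{\tilde f}-2)_++r,\qquad\E(S_f-1)_+=\E(S_{\tilde f}-1)_++r.
\]
The equality holds because $S_{\tilde f}\geq1$ as soon as one $\xi_j$ exceeds $1$. So we may assume $0\leq\xi_j\leq1$.

Put $\eta=\E(S-1)_+$. We may assume $\alpha:=\PP(Z>2)>0$. Let $\Gamma=\E[Z\mid Z>2]>2$. As in \eqref{two-point}, $M(\theta)\geq\alpha e^{\theta\Gamma}$. For $\theta\geq0$, consider
\[
J(\theta)=\frac{\E e^{\theta(S\wedge1)}}{M(\theta)}=\E_\theta\,g_\theta(S),\qquad\mbox{where}\quad g_\theta(s)=e^{-\theta(s-1)_+}.
\]
We have $J(0)=1$, and $J(\theta)\leq\alpha^{-1}e^{\theta(1-\Gamma)}\to0$ as $\theta\to\infty$. Differentiation gives
\beq \label{Jprime}
-J'(\theta)=\frac{\eta e^\theta}{M(\theta)}-\sum_j\Cov_\theta\bigl(\xi_j,g_\theta(S)\bigr).
\eeq
Since $g_\theta$ is nonincreasing,
\begin{align*}
-\Cov_\theta\bigl(\xi_j,g_\theta(S)\bigr)&=\Cov_\theta\bigl(\xi_j,\,g_\theta(S-\xi_j)-g_\theta(S)\bigr)&&\mbox{(independence)}\\
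&\leq\E_\theta\bigl[\xi_j\{g_\theta(S-\xi_j)-g_\theta(S)\}\bigr]&&\mbox{(both factors are nonnegative)}\\
&\leq\E_\theta\bigl[\xi_j\{g_\theta(S-1)-g_\theta(S)\}\bigr]&&\mbox{($\xi_j\leq1$)}.
\end{align*}
The sum of the last expression over $j$ is $\E[S\{e^{\theta(S\wedge2)}-e^{\theta(S\wedge1)}\}]/M(\theta)$. The integrand vanishes for $S\leq1$. For $s\geq1$, convexity of the exponential gives
\[
s\{e^{\theta(s\wedge2)}-e^{\theta}\}\leq s\min(s-1,1)(e^{2\theta}-e^\theta)\leq2(s-1)(e^{2\theta}-e^\theta).
\]
Substituting into \eqref{Jprime}, we find $-J'(\theta)\leq2\eta e^{2\theta}/M(\theta)$. Therefore
\[
1=\int_0^\infty-J'(\theta)\,d\theta\leq\frac{2\eta}{\alpha}\int_0^\infty e^{-\theta(\Gamma-2)}d\theta=\frac{2\eta}{\alpha(\Gamma-2)}=\frac{2\,\E(S-1)_+}{\E(Z-2)_+}.\qedhere
\]
\end{proof}

For centered summands, we use a hard threshold in place of $g_\theta$.

\begin{lem}[Crossing a threshold] \label{lem:cross}
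Let $\xi_1,\ldots,\xi_k$ be independent and centered, with finitely many values, all in $[a,b]$. Suppose their sum $S$ is not identically zero. Let $T$ be an upper $\alpha$-quantile of $S$, and put $\Delta=\ES_\alpha(S)/(1-\alpha)$. There is a random variable $\Lambda\in[T+a,T+b]$ such that
\begin{align}
1&\leq\alpha\Delta\int_0^\infty\frac{\E e^{\theta\Lambda}}{M(\theta)}\,d\theta&&\mbox{if }T<\max S,\label{up}\\
1&\leq(1-\alpha)\Delta\int_{-\infty}^0\frac{\E e^{\theta\Lambda}}{M(\theta)}\,d\theta&&\mbox{if }T>\min S.\label{down}
\end{align}
\end{lem}

\begin{proof}
Let $F(s)=\one\{s>T\}+\gamma\one\{s=T\}$, with $\gamma\in[0,1]$ chosen so that $\E F(S)=\alpha$. Let $\xi_j'$ be an independent copy of $\xi_j$, and define
\[
D_j=\tfrac12(\xi_j-\xi_j')\bigl\{F(S)-F(S-\xi_j+\xi_j')\bigr\}\geq0.
\]
The covariance $\Cov_\theta(\xi_j,F(S))$ is the mean of $D_j$ when $\xi_1,\ldots,\xi_k$ and $\xi'_j$ are all tilted by $\theta$. Thus
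\beq \label{russo}
\frac{d}{d\theta}\E_\theta F(S)=\sum_j\frac{\E[D_je^{\theta(S+\xi_j')}]}{M(\theta)\,\E e^{\theta\xi_j}}.
\eeq
At $\theta=0$, this reads $\sum_j\E D_j=\E[SF(S)]=\alpha(1-\alpha)\Delta>0$. Define the law of $\Lambda$ by
\[
\PP(\Lambda\in A)=\frac{\sum_j\E[D_j\one\{S+\xi_j'\in A\}]}{\alpha(1-\alpha)\Delta}.
\]
If $D_j>0$, then $S-\xi_j+(\xi_j\wedge\xi_j')\leq T\leq S-\xi_j+(\xi_j\vee\xi_j')$. This rearranges to $T+(\xi_j\wedge\xi_j')\leq S+\xi_j'\leq T+(\xi_j\vee\xi_j')$, so $\Lambda\in[T+a,T+b]$.

Centering gives $\E e^{\theta\xi_j}\geq1$, so \eqref{russo} is at most $\alpha(1-\alpha)\Delta\,\E e^{\theta\Lambda}/M(\theta)$. If $T<\max S$, then $\E_\theta F(S)$ rises from $\alpha$ to $1$ on $[0,\infty)$. If $T>\min S$, it rises from $0$ to $\alpha$ on $(-\infty,0]$. Integrating gives \eqref{up} and \eqref{down}.
\end{proof}

The lemma is useful only when $b-a$ is comparable to $\Delta$. In the next proof we pass to the worst tuple $f$, for which this turns out to be automatic.

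\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Fix a test $\psi$ of level $\alpha$. It suffices to prove that
\beq \label{goal-b}
\E[Z_f\psi]\leq2.84\,\alpha\,\ES_\alpha(S_f)\qquad\mbox{for every centered tuple $f$}.
\eeq

{\it Step 1: the worst tuple.} Let $\mathcal F$ be the finite-dimensional space of centered tuples on the supports of the $\mu_j$, with inner product $\langle f,g\rangle=\sum_j\int f_jg_j\,d\mu_j$. For a test $\tau=\tau(\zeta_1,\ldots,\zeta_k)$ of level $\alpha$, define
\[
\pi(\tau)=\bigl(\E[\tau\mid\zeta_j=\cdot\,]-\alpha\bigr)_{j\leq k}\in\mathcal F,\qquad\mbox{so that}\quad\langle f,\pi(\tau)\rangle=\E[S_f\tau].
\]
The set $\mathcal P$ of all $\pi(\tau)$ is compact and convex. It contains a neighborhood of $0$, because $\pi(\alpha+S_f)=f$ for small $f$. Next, let
\[
q_j(z)=\frac{\E[\psi\,\hat\mu_j(\{z\})]}{\mu_j(\{z\})}\in[0,1],\qquad g=(q_j-\alpha)_{j\leq k}\in\mathcal F.
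\]
Then $\langle f,g\rangle=\E[Z_f\psi]$, so \eqref{goal-b} holds if $g\in2.84\,\mathcal P$.

Suppose instead that $g\notin2.84\,\mathcal P$. Then $g=K\pi(\tau)$ for some $K>2.84$ and some boundary point $\pi(\tau)$ of $\mathcal P$. Let $f\neq0$ be an outer normal of $\mathcal P$ at this point; from now on, $S$, $Z$ and $\xi_j$ refer to this $f$. Then $\tau$ is an optimal test for $S$. With $T$ and $\Delta$ as in Lemma~\ref{lem:cross}, we get $\E[Z\psi]=K\alpha(1-\alpha)\Delta$. Since $\E Z=0$, this means
\beq \label{gap}
\Gamma_+-\Gamma_-=K\Delta.
\eeq

{\it Step 2: the worst tuple has a short range.} Let $a<0<b$ be the smallest and largest values taken by $f_1,\ldots,f_k$. Put $R=b-a$ and $\rho=1-1/K$. From $\E[\tau\mid\zeta_j=z]=\alpha+(q_j(z)-\alpha)/K$ and $0\leq q_j\leq1$, we obtain
\[
\E[\tau\mid\zeta_j=z]\geq\rho\alpha,\qquad\E[1-\tau\mid\zeta_j=z]\geq\rho(1-\alpha)
\]
for all $j$ and $z$. Choose $j$ and $z$ with $f_j(z)=b$. Since $\tau=1$ on $\{S>T\}$, the second inequality gives $\PP(S-\xi_j\leq T-b)\geq\rho(1-\alpha)$. As $\xi_j$ is centered and independent of $S-\xi_j$, Jensen's inequality yields
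\[
\E(T-S)_+\geq\E\{T-(S-\xi_j)\}_+\geq\rho(1-\alpha)b.
\]
The same argument at the value $a$ gives $\E(S-T)_+\geq\rho\alpha|a|$. By \eqref{NP} and $\E S=0$,
\[
\alpha(1-\alpha)\Delta=(1-\alpha)\E(S-T)_++\alpha\,\E(T-S)_+\geq\rho\,\alpha(1-\alpha)R.
\]
Hence
\beq \label{range}
R\leq\frac{K}{K-1}\,\Delta.
\eeq

{\it Step 3: tilting in both directions.} Take $\Lambda$ from Lemma~\ref{lem:cross}, and set
\[
w=\frac{\E\Lambda-T-a}{R}\in[0,1],\qquad x=(\Gamma_+-T-b)_+,\qquad y=(T+a-\Gamma_-)_+.
\]
If $x>0$, then $T<\Gamma_+\leq\max S$. By \eqref{up}, \eqref{two-point} and the convexity of $u\mapsto1/(\Gamma_+-u)$ on $[T+a,T+b]$,
\[
1\leq\Delta\,\E\frac{1}{\Gamma_+-\Lambda}\leq\Delta\Bigl(\frac wx+\frac{1-w}{x+R}\Bigr).
\]
Thus $x(x+R)\leq\Delta(x+wR)$, which is also true when $x=0$. In the same way, \eqref{down} gives $y(y+R)\leq\Delta\{y+(1-w)R\}$. Let $L=x+y+R$. Adding the two inequalities and using $x^2+y^2\geq(x+y)^2/2$, we get $(L^2-R^2)/2\leq\Delta L$. Therefore $L\leq\Delta+\sqrt{\Delta^2+R^2}$.

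Finally, $L\geq\Gamma_+-\Gamma_-$. Together with \eqref{gap} and \eqref{range}, this gives
\[
K\leq1+\sqrt{1+\Bigl(\frac{K}{K-1}\Bigr)^2}.
\]
The right-hand side decreases in $K$ and equals $2.8391\ldots$ at $K=2.84$. This contradicts $K>2.84$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(c)]
Put $\Delta=\ES_\alpha(S)/(1-\alpha)$. Let $b$ be the smallest nonnegative number with $\sum_j\PP(\xi_j>b)\leq\alpha$, and let $r=\sum_j\E(\xi_j-b)_+$. We first show that
\beq \label{one-jump}
b+r/\alpha\leq\Delta.
\eeq
Define $\tau_j=\one\{\xi_j>b\}+\gamma\one\{\xi_j=b\}$. If $b>0$, choose $\gamma\in[0,1]$ so that $\sum_j\E\tau_j=\alpha$. If $b=0$, take $\gamma=0$. In both cases, $\sum_j\E[\xi_j\tau_j]=\alpha b+r$ and $\prod_j(1-\E\tau_j)\geq1-\alpha$. Hence
\[
\tau=1-(1-\alpha)\prod_j\frac{1-\tau_j}{1-\E\tau_j}
\]
is a test of level $\alpha$. Since the $\xi_j$ are independent and centered,
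\[
\alpha(1-\alpha)\Delta\geq\E[S\tau]=(1-\alpha)\sum_j\frac{\E[\xi_j\tau_j]}{1-\E\tau_j}\geq(1-\alpha)(\alpha b+r),
\]
which is \eqref{one-jump}.

Now let $\tilde f_j=(f_j\wedge b)+\E(\xi_j-b)_+$. These functions are centered and bounded above by $b+r$. We mark the corresponding quantities with a tilde, and put $\Gamma=\ES_\alpha(\tilde Z)\geq0$. The variable $Z-\tilde Z+r$ is nonnegative with mean $r$, so
\beq \label{trunc}
\ES_\alpha(Z)\leq\Gamma+r/\alpha-r.
\eeq
Take an optimal test $F(\tilde S)$ for $\tilde S$, with $F$ nondecreasing. Both $F(\tilde S)$ and the centered variable $\xi_j-\tilde\xi_j$ are nondecreasing in $\xi_j$. Chebyshev's association inequality, applied conditionally on the other summands, gives $\E[(S-\tilde S)F(\tilde S)]\geq0$. Hence $\tilde\Delta\leq\Delta$, and $\tilde T\leq\ES_\alpha(\tilde S)\leq\Delta$.

Let $\beta=1-\epsilon$. We claim that
\beq \label{far}
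\beta\Gamma\leq\tilde T+b+r+\alpha^\epsilon\Delta.
\eeq
We may assume $\beta\Gamma>\tilde T+b+r$. Then $\tilde T<\Gamma\leq\max\tilde S$, so $\tilde S\not\equiv0$ and \eqref{up} applies. Centering gives $\tilde M\geq1$, so \eqref{two-point} implies $\tilde M(\theta)\geq\tilde M(\theta)^\beta\geq\alpha^\beta e^{\beta\theta\Gamma}$. Now \eqref{up} yields $1\leq\alpha^\epsilon\Delta/(\beta\Gamma-\tilde T-b-r)$, which is \eqref{far}.

Combining \eqref{trunc}, \eqref{far} and \eqref{one-jump}, we conclude that
\[
\beta\,\ES_\alpha(Z)\leq\tilde T+(b+r/\alpha)+\alpha^\epsilon\Delta\leq(2+\alpha^\epsilon)\Delta.\qedhere
\]
\end{proof}

The factor $2$ is needed even with i.i.d.\ observations and one bounded symmetric kernel.

\begin{thm}[Sharpness] \label{thm:sharp}
For every $m\geq2$, there is a regular $m$-uniform hypergraph on which Theorem~\ref{thm:main}(a) and (b) fail with any constant below $2-1/m$. The same is true of (c) for all sufficiently small $\alpha$. Hence the constant in (a), and the limiting constant in (c), are optimal.
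\end{thm}

\begin{proof}
Take $m$ disjoint copies of the complete $m$-uniform hypergraph on $2m-1$ nodes. Then $\ell=N/d_{\max}=2m-1$. Let the $X_i$ be i.i.d.\ Bernoulli$(p)$, let $h_e(X_e)=\prod_{i\in e}X_i$, and put $\alpha=p^{2m-1}$.

With probability $\alpha$, all observations in the first copy equal $1$, and then $U/N\geq1/m$. So $\ES_\alpha(U/N)\geq1/m$. In contrast, $\overline W_\ell>1/\ell$ requires two successes in $\ell$ independent Bernoulli$(p^m)$ trials, which has probability at most $\ell^2p^{2m}$. So $\ES_\alpha(\overline W_\ell)\leq1/\ell+\ell^2p$. Centering subtracts $p^m$ from both quantities. With or without centering, the lower limit of their ratio as $p\to0$ is at least $\ell/m=2-1/m$.
\end{proof}

Two families of hypergraphs illustrate the gain over coloring. The first consists of the balanced designs, in which all edges have size $m$ and all nodes have the same degree. Here $N/d_{\max}=n/m$.

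\begin{cor}[Regular hypergraphs] \label{cor:regular}
For every regular $m$-uniform hypergraph on $n$ nodes,
\[
\frac{U-\E U}{N}\cx2.84\,\overline W{}^\circ_{\lfloor n/m\rfloor}.
\]
\end{cor}

Thus every balanced design, however sparse, satisfies the centered form of \eqref{hoeffding} up to an absolute constant. The coloring bound of \citet{ke2026} for these designs has effective sample size about $n/m^2$.

In the second family, taken from \citet{wang2017}, any two edges intersect but no three share a node. Then $\chi'(H)=N$, and coloring gives no concentration at all. Theorem~\ref{thm:main} applies with $\ell=\lfloor N/2\rfloor$.

Inequalities for i.i.d.\ means now transfer to $U$ without a separate truncation argument for each of them. We record two examples.

\begin{cor}[Rosenthal and Fuk--Nagaev type]
Let $p\geq2$, $\sigma=\|W^\circ\|_2$ and $s_p=\|W^\circ\|_p<\infty$. There are an absolute constant $C$ and a constant $C_p$ depending only on $p$ such that
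\[
\Bigl\|\frac{U-\E U}{N}\Bigr\|_p\leq C\Bigl(\sigma\sqrt{\frac p\ell}+\frac{p\,s_p}{\ell^{1-1/p}}\Bigr)
\]
and, for each $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\frac{U-\E U}{N}\leq C_p\biggl(\sigma\sqrt{\frac{\log(2/\alpha)}{\ell}}+\frac{s_p}{\ell^{1-1/p}\alpha^{1/p}}\biggr).
\]
\end{cor}

\begin{proof}
Both statements are known with $\overline W{}^\circ_\ell$ in place of $(U-\E U)/N$; see \citet{pinelis1994} and \citet{nagaev1979}, respectively. The first transfers by Theorem~\ref{thm:main}(b) with $\phi(x)=|x|^p$. Averaging the second over the levels in $(0,\alpha)$ gives a bound of the same form for $\ES_\alpha(\overline W{}^\circ_\ell)$. Now use Theorem~\ref{thm:main}(b) and the fact that $\PP(X>\ES_\alpha(X))\leq\alpha$.
\end{proof}

\section{Extensions} \label{sec:Ext}

We now ask for more than Theorem~\ref{thm:main} provides: first a comparison with no dilation, and then one for vector-valued kernels. Both answers involve the fractional chromatic index $\chi'_f(H)$. This is the minimum of $\sum_Ic_I$ over weights $c_I\geq0$ on matchings $I\subset E$ (sets of pairwise disjoint edges), subject to $\sum_{I\ni e}c_I=1$ for each edge $e$.

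\subsection{Comparison with constant one on graphs}

Consider a graph $G$, and let $e(A)$ count the edges inside a node set $A$. The matching polytope theorem of \citet{edmonds1965} gives
\beq \label{edmonds}
\chi'_f(G)=\max\Bigl\{d_{\max},\ \max_{s\geq1}\max_{|A|=2s+1}\frac{e(A)}{s}\Bigr\}.
\eeq
Every term of this formula is a real obstruction to \eqref{hoeffding}.

\begin{thm}[Exact effective sample size] \label{thm:graph}
Fix a graph $G$ and an integer $k\geq1$. The following are equivalent.
\begin{itemize}
\item[(i)] $U/N\cx\overline W_k$ whenever the kernel values $h_e(X_e)$ all have the same law.
\item[(ii)] $k\leq N/\chi'_f(G)$.
\end{itemize}
\end{thm}

\begin{proof}
Assume (ii). We use balanced colorings, as in the Bernstein-type bound of \citet{ke2026}. The linear program defining $\chi'_f$ has a rational optimal solution. So for some integer $r\geq1$, the multigraph with $rk$ copies of each edge has a proper coloring with $rN$ colors, some possibly unused. If two color classes differ in size by at least two, their union has a path component with one more edge from the larger class. Swapping colors on this path decreases the sum of squared class sizes. We can therefore arrange that every class has exactly $k$ edges. Then $U/N$ is the average of the $rN$ class means, each distributed as $\overline W_k$. Jensen's inequality gives (i).

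Now suppose $k>N/\chi'_f(G)$, and let the $X_i$ be i.i.d.\ Bernoulli$(p)$. By \eqref{edmonds}, there are two cases.

If $d_{\max}/N>1/k$, fix a node $i$ of maximum degree. Let each kernel return the observation at one endpoint, using $i$ for the edges that contain it. At level $\alpha=p$,
\[
\ES_\alpha(U/N)\geq d_{\max}/N,\qquad\ES_\alpha(\overline W_k)\leq1/k+O(p).
\]
Otherwise, $e(A)/N>s/k$ for some set $A$ with $|A|=2s+1$. Take $h_e=X_iX_j$ for $e=\{i,j\}$, and $\alpha=p^{2s+1}$. All observations in $A$ equal $1$ with probability $\alpha$, while $\PP(\overline W_k>s/k)=O(p^{2s+2})$. Hence
\[
\ES_\alpha(U/N)\geq e(A)/N,\qquad\ES_\alpha(\overline W_k)\leq s/k+O(p).
\]
In either case, (i) fails for small $p$.
\end{proof}

\subsection{Weighted sums and vector-valued kernels}

In this subsection, $Y_e=h_e(X_e)-\E h_e(X_e)$, and $(Y_e')_{e\in E}$ are mutually independent with $Y_e'$ distributed as $Y_e$. Theorem~\ref{thm:general} allows summands with different laws, so it also covers weighted statistics.

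\begin{cor}[Fractional matchings] \label{cor:weights}
Let $(x_e)$ be a fractional matching. Let $B_e\sim\mathrm{Bernoulli}(x_e)$ be independent of each other and of $(Y_e')$. For real kernels,
\[
\sum_{e\in E}x_eY_e\cx2.84\sum_{e\in E}B_eY_e'.
\]
For nonnegative kernels without centering, the same holds with $\icx$ and the constant $2$.
\end{cor}

\begin{proof}
Take $\zeta_e=B_eY_e'$ and $\hat\mu_e=x_e\delta_{Y_e}+(1-x_e)\delta_0$. By \eqref{finner} and the weighted AM--GM inequality,
\[
\E e^{Z_f}\leq\prod_{e}\bigl(\E e^{f_e(Y_e)}\bigr)^{x_e}\bigl(e^{f_e(0)}\bigr)^{1-x_e}\leq\prod_e\E e^{f_e(\zeta_e)}.
\]
So \eqref{dom} holds, and Theorem~\ref{thm:general} applies with $f_e(y)=y$.
\end{proof}

To compare real and vector-valued kernels, consider the decoupling inequality
\beq \label{decouple}
\E\,\phi(U-\E U)\leq\E\,\phi\Bigl(\kappa\sum_{e\in E}Y_e'\Bigr).
\eeq
Let $\kappa_{\mathrm{real}}(H)$ be the infimum of the $\kappa>0$ for which \eqref{decouple} holds for all independent observations, all real kernels and all convex $\phi$. Define $\kappa_{\mathrm{vec}}(H)$ in the same way, but with kernels taking values in finite-dimensional spaces of arbitrary dimension.

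\begin{thm}[Degree versus coloring] \label{thm:vector}
For every hypergraph $H$,
\[
d_{\max}\leq\kappa_{\mathrm{real}}(H)\leq2.84\,d_{\max},\qquad\kappa_{\mathrm{vec}}(H)=\chi'_f(H).
\]
\end{thm}

\begin{proof}
Adding independent centered terms cannot decrease the mean of a convex function. In particular, $\sum_eB_eY_e'\cx\sum_eY_e'$. Corollary~\ref{cor:weights} with $x_e=1/d_{\max}$ then gives the upper bound on $\kappa_{\mathrm{real}}$. For the lower bound, take a node $i$ of maximum degree with $X_i\sim\mathrm{Bernoulli}(p)$. Set $h_e=X_i$ if $i\in e$, and $h_e=0$ otherwise. Then $\ES_p(U-\E U)=d_{\max}(1-p)$, while $\ES_p(\sum_eY_e')\leq1+O(p)$. Let $p\to0$.

For vector-valued kernels, take an optimal fractional coloring $(c_I)$. By Jensen's inequality and independence within each matching,
\[
\E\,\phi(U-\E U)\leq\sum_I\frac{c_I}{\chi'_f}\,\E\,\phi\Bigl(\chi'_f\sum_{e\in I}Y_e'\Bigr)\leq\E\,\phi\Bigl(\chi'_f\sum_{e\in E}Y_e'\Bigr).
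\]
Conversely, linear programming duality provides weights $w_e\geq0$ with $\sum_ew_e=\chi'_f$ and $\sum_{e\in I}w_e\leq1$ for every matching $I$. Let the $X_i$ be uniform on $\{1,\ldots,Q\}$. Index coordinates by $z\in\{1,\ldots,Q\}^V$, and define
\[
h_e(X_e)=\bigl(w_e\one\{X_e=z_e\}\bigr)_z,\qquad\phi(v)=\max_zv_z.
\]
Each coordinate of $\E h_e(X_e)$ lies in $[0,w_e/Q]$. The coordinate $z=(X_1,\ldots,X_n)$ therefore shows that $\phi(U-\E U)\geq\chi'_f(1-1/Q)$.

Realize each $Y_e'$ using its own independent copy of the data. Outside an event of probability at most $N^2/Q$, the copies used by any two intersecting edges disagree at a common node. In that case, the edges whose data agree with a given $z$ form a matching, and so $\phi(\sum_eY_e')\leq1$. Thus \eqref{decouple} requires $\chi'_f(1-1/Q)\leq\kappa(1+\chi'_fN^2/Q)$. Let $Q\to\infty$.
\end{proof}

When any two edges intersect and no three share a node, the real constant is at most $5.68$ and the vector constant is $N$. Moments of Euclidean norms behave like the real case. Indeed, $\|v\|^p$ is a constant multiple of $\E|\langle g,v\rangle|^p$ for a standard Gaussian vector $g$. Applying Theorem~\ref{thm:main}(b) conditionally on $g$ gives $\E\|(U-\E U)/N\|^p\leq2.84^p\,\E\|\overline W{}^\circ_\ell\|^p$ for every $p\geq1$ and in every dimension.

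\section{Discussion} \label{sec:Discuss}

These results determine what edge coloring contributes to the convex comparison of incomplete U-statistics. For real kernels, the maximum degree suffices up to an absolute constant. For an exact comparison on graphs, and for general vector-valued kernels, fractional coloring is optimal.

We have not determined the best constant in Theorem~\ref{thm:main}(b). It lies between $2$ and $2.84$. Parts (a) and (c) suggest that it equals $2$, but our argument does not prove this. In addition, Theorem~\ref{thm:graph} relies on Edmonds' formula, and we do not know its analogue for hypergraphs.

Like \eqref{hoeffding} and the bounds of \citet{ke2026}, our inequalities use only the marginal law of each kernel value. They do not capture the smaller fluctuations of degenerate kernels. When a Chernoff bound is all that is needed, applying \eqref{finner} directly gives better constants. Theorem~\ref{thm:main} is intended for the remaining cases, such as polynomial moments, expected shortfall and heavy tails.

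\end{document}
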